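# MAP Estimation with Convex Belief Propagation: A Proof by Thresholding

Claude

*Autonomous unpublished manuscript*

## Abstract

Weiss, Yanover and Meltzer announced that max-product belief propagation (BP) with a convex free energy returns a most probable assignment (MAP) whenever it reaches a fixed point without ties. Their proof starts from a decomposition of the entropy into conditional entropies and uses a lemma on quotients of beliefs. Obtaining the decomposition from convexity takes a later theorem of Loh and Wibisono and a weighted form of Hall's theorem.

We give a short proof that uses none of these. Thresholding the beliefs writes the energy gap of any competing assignment as an integral of sums of counting numbers, and one application of Jensen's inequality shows that each sum is non-negative. We also show that convexity is necessary for the guarantee. Finally, we show that the published extension to frustrated cycles is false as printed, and deduce a corrected version from the same inequality.

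## 1 Introduction

Max-product BP is a standard heuristic for the MAP problem in graphical models. On a graph with cycles its answer can be wrong, so it is useful to know when a fixed point certifies its own optimality. Certificates were found for graphs with one cycle [11] and for tree reweighted BP (TRBP) [10]. Weiss, Yanover and Meltzer [13] unified them in a theorem on BP with a convex free energy, which is the subject of this paper.

The theorem has two forms. It is announced in [13] for *convex* free energies, and proved there (Theorem 1 and its corollary) for *provably convex* ones, which come with a decomposition of the kind introduced by Heskes [3]. The proof turns the decomposition into a factorization of the distribution and maximizes each term. For the terms that are quotients it uses a lemma, cited for pairwise factors and asserted in general. Later treatments also work with non-negative decompositions [2, 6, 8].

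The shortest route we know to the announced form has three stages:

1. Convexity implies a family of linear inequalities on the counting numbers (Loh and Wibisono [4, Theorem 2]).
2. A weighted Hall theorem turns these inequalities into a decomposition (see [4, 7]).
3. The argument of [13] is applied to the decomposition.

In this paper we obtain the first stage from a single midpoint inequality and replace the other two by one integral. The complete proof of both forms consists of the lemma in section 2 and Theorem 1 in section 3. It relies on no cited result. The rest of the paper draws consequences.

### 1.1 MAP and max-product fixed points

A *region* $r$ is a node $i$ or a factor $\alpha$ of a finite factor graph, and each variable has finitely many states. A MAP assignment is any maximizer of $\Pr(x)\propto\prod_r\psi_r(x_r)$.

A BP variant is specified by real counting numbers $c_r$ [14]. As in [13], non-negative beliefs $b_r$ are a *max-product fixed point* when they satisfy two conditions.

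- **Admissibility:**
$$\Pr(x)\propto\prod_r b_r(x_r)^{c_r},\tag{1}$$
where the product is read as zero if some belief vanishes at $x$.
- **Max-marginalization:** for $i\in\alpha$,
$$\max_{x_{\alpha\setminus i}}b_\alpha(x_\alpha)=b_i(x_i).\tag{2}$$

By (2), a factor and its nodes have the same maximal belief. Dividing each belief by its maximum therefore preserves both conditions, and we always do so. Every belief then has maximum 1, and
$$b_\alpha(x_\alpha)\le b_i(x_i)\le 1\qquad(i\in\alpha).\tag{3}$$

### 1.2 Two notions of convexity

Call a family of distributions $q=(q_r)$ *consistent* if $q_i$ is a marginal of $q_\alpha$ whenever $i\in\alpha$. Its approximate entropy is
$$H(q)=\sum_r c_rH_r,$$
where $H_r$ is the entropy of $q_r$ in bits. The free energy is a linear function minus a positive multiple of $H$. We therefore call the counting numbers **convex** if $H$ is concave on consistent families.

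They are **provably convex** [13] if there are $c_{i\alpha},d_r\ge0$ such that, coefficient by coefficient,
$$\sum_r c_rH_r=\sum_{\alpha}\sum_{i\in\alpha}c_{i\alpha}(H_\alpha-H_i)+\sum_r d_rH_r.\tag{4}$$

We assume that each variable has at least two states, two of which are named 0 and 1, and that each factor has at least two variables. This loses nothing. A variable with one state can be deleted. A factor on one variable has the same belief and entropy as that variable, so their counting numbers can be added. The arguments that start from (4) do not use this convention.

## 2 What does convexity say about the counting numbers?

**Definition:** A set $U$ of regions is *closed* if, along with any node, it contains all the factors of that node. We write $c(U)=\sum_{r\in U}c_r$.

**Counting lemma:** If the counting numbers are convex or provably convex, then $c(U)\ge0$ for every closed set $U$.

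The statement is known [4, Theorem 2]. We prove it by flipping a coin $s$ and showing the outcome to the regions in $U$ and to no others.

**Proof:** In the provably convex case, substitute $\mathbf 1[r\in U]$ for $H_r$ in (4). Every term on the right is non-negative.

In the convex case, define $q^s$ for $s\in\{0,1\}$ as follows.

- A node in $U$ equals $s$. Any other node is uniform on $\{0,1\}$.
- A factor in $U$ that has no node in $U$ is uniform on the binary strings of parity $s$.
- Any other factor gets the product of its node distributions.

Both families are consistent, since fixing the parity of two or more bits leaves each bit uniform. For $r\notin U$ we have $q_r^0=q_r^1$, because $U$ is closed. For $r\in U$ the two distributions have disjoint supports, so the entropy of their average exceeds their mean entropy by exactly one bit. Hence
$$c(U)=H\!\left(\frac{q^0+q^1}{2}\right)-\frac{H(q^0)+H(q^1)}{2}\ \ge\ 0.\qquad\square$$

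## 3 Why does a fixed point certify the MAP?

**Theorem 1 (unfrustrated beliefs):** Let $b$ be a max-product fixed point for convex or provably convex counting numbers. Any assignment $x^*$ that maximizes every belief is a MAP assignment.

**Proof:** All beliefs equal 1 at $x^*$. Take any $x$ with $\Pr(x)>0$ and put $h_r=-\ln b_r(x_r)$. By (3) we have $0\le h_i\le h_\alpha$ for $i\in\alpha$, so each set $U_t=\{r:h_r>t\}$ is closed. Since $h_r=\int_0^\infty\mathbf 1[r\in U_t]\,dt$, admissibility and the counting lemma give
$$\ln\frac{\Pr(x^*)}{\Pr(x)}=\sum_r c_rh_r=\int_0^\infty c(U_t)\,dt\ \ge\ 0.\qquad\square\tag{5}$$

**Corollary (no ties):** For a fixed point as above, if each $b_i$ has a unique maximizer $x_i^*$, then $x^*$ is a MAP assignment.

**Proof:** For each factor choose $y_\alpha$ with $b_\alpha(y_\alpha)=1$. By (3), $b_i(y_i)=1$ for all $i\in\alpha$, so $y_\alpha=x^*_\alpha$. Thus $x^*$ maximizes every belief. $\square$

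The integral in (5) is the standard layer-cake formula, familiar in discrete optimization from the Lovász extension [5].

**Remark:** When a decomposition is supplied, one can skip both the lemma and the integral. Substituting $h_r$ for $H_r$ in (4) writes $\sum_r c_rh_r$ as a sum of non-negative terms. This shortcut is the argument of [13] in logarithms, with (3) taking the place of the quotient lemma.

### 3.1 Frustrated cycles

There may be no assignment that maximizes every belief. For this case, assume the decomposition (4) and use the notation of [13].

- $T$ is the set of tied nodes, whose belief has several maximizers.
- $NT$ is the set of remaining nodes, and $x^*_{NT}$ consists of their unique maximizers.
- A factor is *mixed* if it meets both $T$ and $NT$.
- $\partial T$ is the set of tied nodes that lie in a mixed factor.

Theorem 2 of [13] asserts that $x^*=(x_T^*,x^*_{NT})$ is a MAP assignment if it maximizes all mixed beliefs and $x^*_T$ maximizes
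$$b_T=\prod_{i\in T\setminus\partial T}\ \prod_{\alpha\ni i}\left(\frac{b_\alpha}{b_i}\right)^{c_{i\alpha}}\prod_{\alpha\subset T}b_\alpha^{d_\alpha}\prod_{i\in T\setminus\partial T}b_i^{d_i}.$$

This product omits the quotients with $i\in\partial T$ and $\alpha\subset T$. The proof treats them as maximized by $x^*$, but the hypotheses do not imply this. The assertion itself fails.

**Example:** Take the complete graph on nodes $1,2,3,4$, with $c_\alpha=1$ and $c_i=-3/2$. These are the "default" convex numbers of [13], with $c_{i\alpha}=1/2$ and $d_r=0$. Nodes $1,2,3$ have states $0,1,2$, and node 4 has states $0,1$. For $i<j\le3$ let
$$b_{ij}=\begin{pmatrix}\frac12&1&\frac12\\[2pt]1&\frac12&\frac12\\[2pt]\frac12&\frac12&\frac12\end{pmatrix},\qquad b_{14}=b_{24}=b_{34}=\begin{pmatrix}1&\frac12\\[2pt]1&\frac12\\[2pt]\frac12&\frac12\end{pmatrix},$$
and let $b_1=b_2=b_3=(1,1,\frac12)$ and $b_4=(1,\frac12)$. These beliefs are a fixed point for the potentials $\psi_{ij}=b_{ij}/\sqrt{b_ib_j}$ on the six edges.

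Here $T=\partial T=\{1,2,3\}$, so $b_T\equiv1$ and $x^*=(0,0,0,0)$ meets the printed hypotheses. Let $e(x)$ and $v(x)$ count the edges and nodes whose belief at $x$ is $\frac12$. Up to an additive constant,
$$-\log_2\Pr(x)=e(x)-\tfrac32v(x).$$
At $(2,2,2,1)$ this is $6-6=0$. If $x_4=0$, then $v=0,1,2,3$ forces $e\ge1,3,5,6$ respectively; the first bound holds because a triangle has no proper two-coloring. In each case $e-\frac32v\ge1$. So $x^*$ is not a MAP assignment, and no MAP assignment even agrees with $x^*_{NT}$.

The remedy is to keep every term of the decomposition that lies inside $T$:
$$b_T^+=\prod_{\alpha\subset T}\ \prod_{i\in\alpha}\left(\frac{b_\alpha}{b_i}\right)^{c_{i\alpha}}\prod_{\alpha\subset T}b_\alpha^{d_\alpha}\prod_{i\in T}b_i^{d_i}.$$
We read this as zero if some belief inside $T$ vanishes.

**Theorem 2 (frustrated beliefs):** Let $b$ be a max-product fixed point for provably convex counting numbers. If $x^*_T$ maximizes $b_T^+$ and $x^*=(x^*_T,x^*_{NT})$ maximizes all mixed beliefs, then $x^*$ is a MAP assignment.

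**Proof:** The terms of (4) that do not lie inside $T$ define provably convex counting numbers $a_r$. On the support of $\Pr$,
$$\Pr(x)\propto b_T^+(x_T)\,B(x),\qquad B(x)=\prod_r b_r(x_r)^{a_r}.$$
The inequality $\sum_r c_rh_r\ge0$ in (5) did not use admissibility. It therefore holds with $a$ in place of $c$, which gives $B\le1$.

Every belief occurring in $B$ equals 1 at $x^*$. For mixed factors and nodes of $NT$ this is assumed. For nodes of $\partial T$ it follows from (3), and for factors inside $NT$ it follows as in the corollary above. The beliefs inside $T$ are positive at $x^*$, because $b_T^+$ is not identically zero. Hence $x^*$ lies in the support and maximizes both $b_T^+$ and $B$. $\square$

Theorem 2 includes every case in which the printed proof is valid. Indeed, $b_T^+$ is $b_T$ times the omitted quotients and powers of the beliefs on $\partial T$. An assignment that meets the printed hypotheses and also maximizes those quotients therefore maximizes $b_T^+$. Closely related criteria for reparameterized energies are given in [9] and [1, Proposition 1].

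The corollary that [13] draws from its Theorem 2 remains true.

**Corollary (uniform boundary):** For a fixed point as in Theorem 2, suppose the factors are pairwise and $b_i\equiv1$ for all $i\in\partial T$. Then $x^*_{NT}$ extends to a MAP assignment.

**Proof:** Let $x_T^*$ maximize $b_T^+$, and let $ij$ be a mixed edge with $i\in\partial T$. By (2), some $y_j$ has $b_{ij}(x_i^*,y_j)=1$. By (3), $y_j=x_j^*$. So Theorem 2 applies. $\square$

## 4 Can convexity be weakened?

The proof of Theorem 1 uses convexity only through the inequalities $c(U)\ge0$. These turn out to be exactly what the guarantee requires.

**Theorem 3 (converse):** For given counting numbers on a given factor graph, the following are equivalent.

- (a) The counting numbers are convex.
- (b) $c(U)\ge0$ for every closed set $U$.
- (c) For all positive potentials, every max-product fixed point without ties yields a MAP assignment.

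The equivalence of (a) and (b) is due to Loh and Wibisono [4], extending Pakzad and Anantharam [7].

**Proof:** Sections 2 and 3 show that (a) implies (b) and that (b) implies (c).

*(b) implies (a).* Let $q^0,q^1$ be consistent, and let a coin $s$ equal 1 with probability $\lambda$. The quantity
$$h_r=H_r\big((1-\lambda)q^0+\lambda q^1\big)-(1-\lambda)H_r(q^0)-\lambda H_r(q^1)$$
is the mutual information between $s$ and a sample from $q^s_r$. Discarding coordinates cannot increase mutual information, so $0\le h_i\le h_\alpha$ for $i\in\alpha$. The integral in (5) gives $\sum_r c_rh_r\ge0$, which is the concavity of $H$.

*(c) implies (b).* Let $b_r(x_r)$ be 1 if $x_r$ is all zeros and $\frac12$ otherwise. With $\psi_r=b_r^{c_r}$, this is a fixed point without ties that yields $x^*=0$. For a set $S$ of nodes, let $\bar S$ consist of $S$ and the factors that meet it. The indicator vector of $S$ has probability $2^{-c(\bar S)}\Pr(0)$, so (c) forces $c(\bar S)\ge0$.

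Now lower a single entry $b_\alpha(1,\dots,1)$ to a small $\varepsilon>0$, and change $\psi_\alpha$ accordingly. Condition (2) still holds because $|\alpha|\ge2$. The ratio $\Pr(1,\dots,1)/\Pr(0)$ is a constant times $\varepsilon^{c_\alpha}$, so (c) forces $c_\alpha\ge0$. Every closed set is some $\bar S$ together with further factors, and (b) follows. $\square$

## 5 Some illustrative cases

For the familiar algorithms, condition (b) is a count of edges. Consider a pairwise model with $c_{ij}=\rho_{ij}\ge0$ and $c_i=1-\sum_j\rho_{ij}$. As in [4], a closed set $U$ with node set $S$ satisfies
$$c(U)\ \ge\ c(\bar S)=|S|-\sum_{ij\subset S}\rho_{ij}.$$
Inserting this in (5) recovers three known results, each for an $x^*$ that maximizes all beliefs.

- **TRBP [10].** Here $\rho$ is an average of spanning trees, and a tree has at most $|S|$ edges inside $S$. So $x^*$ is a MAP assignment.
- **Ordinary BP with one cycle [11].** Here $\rho\equiv1$, and the graph itself has at most $|S|$ edges inside $S$. Again $x^*$ is a MAP assignment.
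- **Ordinary BP on any graph [12].** Suppose $x$ differs from $x^*$ on a set $D$ whose induced subgraph has at most one cycle per component. The nodes of each $U_t$ lie in $D$, so the same count gives $\Pr(x)\le\Pr(x^*)$.

## 6 Discussion

The link between convex free energies and the MAP rests on one observation. Negative log-beliefs and information about a coin both increase from a node to its factors. Convexity says that the counting numbers give a non-negative total to the second kind of quantity, and thresholding transfers this to the first.

The saving depends on the starting hypothesis. When a decomposition is given, the proof in [13] was already short and the gain is modest: the quotients and their lemma disappear. Starting from convexity itself, we also dispense with constructing a decomposition and with the matching theorem behind it.

The statement of Theorem 1 comes from [13], the inequalities $c(U)\ge0$ come from [4, 7], and the layer-cake formula is classical. To our knowledge, the coin proof of those inequalities, their direct use in (5), the implication from (c) to (a), and the counterexample in section 3.1 have not appeared before. The counterexample concerns the printed formula only, and we draw no conclusion about the experiments in [13].
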